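# Chernoff bounds for the branching splitting method without iterated functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagnoux-Renaudie obtained exponential bounds for the relative error of the branching splitting estimator, for small errors, by iterating piecewise bounds on a Laplace transform. We give a short proof of her bounds for deterministic splitting numbers, with the same constants and an explicit range of errors. The upper tail follows from Jensen's and the Cauchy–Schwarz inequalities applied to the conditional mean population sizes, and holds for errors of every size. The lower tail uses only positivity and the variance. The method also gives her small-error bounds for the critical model in which a splitting number is drawn at each success. Her bound for random environments is false in general; we give a counterexample and a replacement.

*Key words:* splitting method, rare event, Galton–Watson process, relative entropy, confidence interval

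*MSC:* 60J80, 60E15, 65C05

## 1 Introduction

### 1.1 General settings

To estimate a very small probability $\mathbb P(A)$, the splitting method [13] places nested events $A=B_{M+1}\subset\dots\subset B_1$ on the way to $A$. It starts $N$ particles, replaces each particle that reaches a level by several copies, and discards the others. We assume throughout that the copies are independent and that their chance of success depends only on the level. The particle counts then form a branching process. Let $\widehat P$ be the usual unbiased estimator, and put $W=\widehat P/\mathbb P(A)$.

Lagnoux [9] optimized this algorithm for a given cost. Her later paper [10], whose preprint numbering we follow, bounds $\mathbb P(|W-1|\ge\alpha)$. The proof there writes the Laplace transform of $W$ as an iterated function and bounds that function by homographic and affine pieces. It tracks the passages between pieces along the iteration and then optimizes. The cases depend on the sign of the argument and on the criticality of the process, although only the piece next to the origin determines the final constants. We know of no other proof of these bounds. A related tail estimate for supercritical processes with bounded offspring, with different constants, is due to Fernley and Jacob [3].

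Our proof of the upper tail uses no generating function. We condition on the deviation and look at the mean number of particles at each level. Raising the square root of the normalized mean by $x$ at one level costs at least $2x^2/v$ in entropy, where $v$ is the contribution of that level to the variance. Cauchy–Schwarz adds up the levels. There is no iteration, no parameter to optimize and no distinction between subcritical, critical and supercritical processes. The lower tail needs no branching structure at all.

The tools are classical.

- Bounding a probability by the entropy of the conditioned law goes back to Csiszár [1]; see also Kozma and Samotij [8]. Combining it with a one-step inequality and Cauchy–Schwarz is Marton's method [11].
- The entropy of adaptively performed trials is used in percolation by Dewan and Muirhead [2] and Hutchcroft [6].
- Square-root bounds for a single binomial variable are due to Okamoto [12]. Our inequality (4) is a variant of his, and is the convex dual of the homographic bound of [10].
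- The lower tail rests on Hoeffding's inequality [5, Theorem 3], which we reprove by a convexity argument like that of Janson [7].

The contribution of this note is to apply these tools to the conditional means of the generations.

### 1.2 The results

Suppose that every level has success probability $P_0\in(0,1)$, that the splitting number is a fixed integer $R\ge1$, and that one trial costs $h(P_0)>0$. Put $m=RP_0$ and $G=1+m+\dots+m^M$. The mean cost is $C=Nh(P_0)G$. Set
$$
\sigma^2=\frac{(1-P_0)\,G}{P_0\,m^M},\qquad K=\frac N{\sigma^2}=\frac{C\,P_0\,m^M}{(1-P_0)\,h(P_0)\,G^2},
$$
$$
h_+=\exp\{-2K(\sqrt{1+\alpha}-1)^2\},\qquad h_-=\exp\{-K(1-\sqrt{1-\alpha})^2\}. \tag{1}
$$

**Proposition 1.** *Let $M\ge0$ and $N\ge1$.*

1. *If $0<\alpha<1$ and $\alpha\le\sigma^2\sqrt{1-\alpha}$, in particular if $0<\alpha\le1-P_0$, then*
$$\mathbb P(|W-1|\ge\alpha)\le h_++h_-\le2e^{-K\alpha^2/4}.$$
2. *If $0<\alpha\le\min(8,3\sigma^2)$, then $\mathbb P(|W-1|\ge\alpha)\le2e^{-K\alpha^2/8}$.*

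We have $G=(m^{M+1}-1)/(m-1)$ for $m\ne1$ and $G=M+1$ for $m=1$. So part 1 contains Theorems 3.3 and 3.4 and Corollary 6 of [10], and part 2 is its Proposition 1. These are stated there for sufficiently small $\alpha$. We obtain them from Theorem 3.1, in which the parameters may vary with the level and the upper tail carries no restriction on $\alpha$.

**Remark 2.** The two-sided bound does need a restriction. For $M=0$, $P_0=0.9$ and $\alpha=1$, the probability is at least $10^{-N}$, whereas $h_++h_-\le2e^{-3N}$.

Section 2 fixes the notation and Section 3 proves Proposition 1. The next two sections treat the randomized algorithms of [10] and are not needed for the main result. Section 4 proves Theorem 4.1 and Proposition 3(1) of [10], for an explicit range of $\alpha$. Section 5 shows that Proposition 3(2) of [10] fails in general, and replaces it. Section 6 gives a numerical example and Section 7 concludes.

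## 2 Settings of the branching splitting model

Fix $P_1,\dots,P_{M+1}\in(0,1)$ and positive integers $R_1,\dots,R_M$, and put $R_0=1$. Let $Z_0=N$. Given the past, the number $Z_n$ of particles reaching level $n$ is binomial with parameters $(R_{n-1}Z_{n-1},P_n)$. Write
$$
\mu_n=\mathbb EZ_n=R_{n-1}P_n\,\mu_{n-1},\qquad v_n=\frac{1-P_n}{\mu_n},\qquad W=\frac{Z_{M+1}}{\mu_{M+1}} .
$$
The sequence $Z_n/\mu_n$ is a martingale. Its $n$-th increment has variance $R_{n-1}\mu_{n-1}P_n(1-P_n)/\mu_n^2=v_n$. Hence
$$
\operatorname{var}(W)=\sum_{n=1}^{M+1}v_n=:\frac{\sigma^2}{N}. \tag{2}
$$
Separating the descendants of the initial particles gives $W=(Y_1+\dots+Y_N)/N$, where the $Y_i$ are i.i.d. and nonnegative, with mean $1$ and variance $\sigma^2$. For constant parameters $\mu_n=NP_0m^{n-1}$, and $\sigma^2$ takes the value given in Section 1.2.

## 3 First model: deterministic splitting numbers

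### 3.1 The entropy of a deviation

For $p\in(0,1)$ and $q\in[0,1]$, let
$$
\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad 0\log0=0 .
$$

Consider an experiment made of finitely many successive batches of independent Bernoulli trials. Batch $b$ contains $T_b$ trials, a number determined by the earlier results. Each has success probability $p_b\in(0,1)$, and $S_b$ of them succeed.

**Lemma 3.1.** *Let $F$ be an event of positive probability, determined by the trials. Put $t_b=\mathbb E(T_b\mid F)$, $s_b=\mathbb E(S_b\mid F)$ and $q_b=s_b/t_b$, with $q_b=p_b$ if $t_b=0$. Then*
$$
\log\frac1{\mathbb P(F)}\ge\sum_b t_b\,\mathrm{kl}(q_b,p_b).
$$

**Proof.** Let $\mathbb Q$ be the law of the same experiment run with success probabilities $q_b$. Its density with respect to $\mathbb P$ is
$$
L=\prod_b\Big(\frac{q_b}{p_b}\Big)^{S_b}\Big(\frac{1-q_b}{1-p_b}\Big)^{T_b-S_b},\qquad 0^0=1 .
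$$
It is positive on $F$, because $q_b=0$ forces $S_b=0$ on $F$, and $q_b=1$ forces $S_b=T_b$ on $F$. By Jensen's inequality,
$$
\log\frac1{\mathbb P(F)}\ge\log\frac{\mathbb Q(F)}{\mathbb P(F)}=\log\mathbb E(L\mid F)\ge\mathbb E(\log L\mid F)=\sum_bt_b\,\mathrm{kl}(q_b,p_b).\qquad\square
$$

Differentiating in $p$ shows that
$$
\mathrm{kl}(q,p)=\int_p^q\frac{q-x}{x(1-x)}\,dx. \tag{3}
$$

**Lemma 3.2.** *We have*
$$
\mathrm{kl}(q,p)\ge\frac{2}{1-p}\,(\sqrt q-\sqrt p)^2\quad\text{for }q\ge p, \tag{4}
$$
$$
\mathrm{kl}(q,p)\ge\frac{1+\sqrt{q/p}}{1-q}\,(\sqrt q-\sqrt p)^2\quad\text{for }q\le p. \tag{5}
$$

**Proof.** The integrand in (3) is the product of $\sqrt{q/x}-1$ and $(1+\sqrt{q/x})/(1-x)$. The first factor has constant sign, and its integral from $p$ to $q$ is $(\sqrt q-\sqrt p)^2$. The second is at least $2/(1-p)$ when $p\le x\le q$, and at least $(1+\sqrt{q/p})/(1-q)$ when $q\le x\le p$. $\square$

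### 3.2 Confidence intervals

**Theorem 3.1.** *In the model of Section 2,*
$$
\mathbb P(W\ge1+\alpha)\le\exp\Big\{-\frac{2N}{\sigma^2}(\sqrt{1+\alpha}-1)^2\Big\}\quad\text{for }\alpha>0, \tag{6}
$$
$$
\mathbb P(W\le1-\alpha)\le\exp\Big\{-\frac{N(1+\sqrt{1-\alpha})}{\sigma^2+\alpha}(1-\sqrt{1-\alpha})^2\Big\}\quad\text{for }0<\alpha\le1. \tag{7}
$$

**Proof.** *Upper tail.* Let $F=\{W\ge1+\alpha\}$, which we may assume has positive probability. Put
$$
w_n=\mathbb E(Z_n\mid F)/\mu_n,\qquad x_n=(\sqrt{w_n}-\sqrt{w_{n-1}})_+ .
$$
Then $w_0=1$ and $w_{M+1}=\mathbb E(W\mid F)\ge1+\alpha$. Take one batch per level, so that $t_nq_n=\mu_nw_n$ and $t_nP_n=\mu_nw_{n-1}$. By (4) and $\mathrm{kl}\ge0$, we have $t_n\,\mathrm{kl}(q_n,P_n)\ge2x_n^2/v_n$. Cauchy–Schwarz and (2) now give
$$
\sum_nt_n\,\mathrm{kl}(q_n,P_n)\ \ge\ \frac{2\big(\sum_n x_n\big)^2}{\sum_n v_n}\ \ge\ \frac{2N}{\sigma^2}\Big(\sqrt{\mathbb E(W\mid F)}-1\Big)_+^2 . \tag{8}
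$$
Lemma 3.1 yields (6).

*Lower tail.* Write $Y=Y_1$, $p=1/\mathbb E(Y^2)=1/(1+\sigma^2)$ and $q=p(1-\alpha)$. For $\lambda>0$, the function $g(y)=\int_0^{\lambda p}e^{-ty}dt$ is convex. Under the probability $Y\,d\mathbb P$, the mean of $Y$ is $1/p$. Jensen's inequality under this probability gives
$$
1-\mathbb Ee^{-\lambda pY}=\mathbb E\big(Yg(Y)\big)\ge g(1/p)=p(1-e^{-\lambda}).
$$
Let $\alpha<1$ and take $e^{-\lambda}=\frac{q(1-p)}{p(1-q)}$. By Markov's inequality,
$$
\mathbb P(W\le1-\alpha)\le\big[e^{\lambda q}(1-p+pe^{-\lambda})\big]^N=e^{-N\,\mathrm{kl}(q,p)} .
$$
Since $(1-q)/p=\sigma^2+\alpha$, inequality (5) gives (7). The case $\alpha=1$ follows by letting $\alpha\uparrow1$. $\square$

**Proof of Proposition 1.** Put $r=\sqrt{1-\alpha}$ when $\alpha\le1$. The bound (6) is $h_+$. The bound (7) is at most $h_-$ when $(1+r)\sigma^2\ge\sigma^2+\alpha$, that is, when $\alpha\le\sigma^2r$. This holds for $\alpha\le1-P_0$, because then $\sigma^2r\ge\sigma^2P_0\ge1-P_0$. Moreover
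$$
2(\sqrt{1+\alpha}-1)^2=\frac{2\alpha^2}{(1+\sqrt{1+\alpha})^2},\qquad(1-r)^2=\frac{\alpha^2}{(1+r)^2}. \tag{9}
$$
Both quantities are at least $\alpha^2/4$ for $\alpha\le1$, which proves part 1.

For part 2, the first quantity in (9) is at least $\alpha^2/8$ when $\alpha\le8$. The lower tail is empty for $\alpha>1$. For $\alpha\le\min(1,3\sigma^2)$, the exponent in (7) has absolute value $N\alpha^2/[(1+r)(\sigma^2+\alpha)]\ge K\alpha^2/8$. $\square$

## 4 Second model: a new splitting number at each success

### 4.1 The model

Write $1/P_0=k+\delta$, with $k\ge1$ an integer and $0<\delta<1$. Each particle reaching one of the levels $1,\dots,M$ is independently split into $k+1$ copies with probability $\delta$, and into $k$ copies otherwise. Equivalently, it makes $k$ trials with success probability $P_0$ and one with success probability $\delta P_0$. Its number of successes has mean $1$ and variance
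$$
\beta=kP_0(1-P_0)+\delta P_0(1-\delta P_0)\ge1-P_0 .
$$
Here $W=Z_{M+1}/\mu$, with $\mu=NP_0$. If drawing a splitting number costs $h(1)$, the mean cost is $C=N(M+1)\tilde h$, where $\tilde h=h(P_0)+P_0h(1)M/(M+1)$. In this section we put
$$
K=\frac{\mu}{\beta(M+1)}=\frac{CP_0}{\beta\,\tilde h\,(M+1)^2},\qquad\kappa=1+\frac1{\beta(M+1)}\le1+\frac1{1-P_0},
$$
and define $h_\pm$ by (1) with this $K$.

### 4.2 Confidence interval

**Theorem 4.1.** *For every $\alpha>0$,*
$$
\mathbb P(|W-1|\ge\alpha)\le2\exp\Big\{-\frac{K\alpha^2}{2(1+\kappa\alpha)}\Big\}. \tag{10}
$$
*The right side is at most $2e^{-K\alpha^2/8}$ for $\alpha\le3/\kappa$, and at most $h_++h_-$ for $\alpha\le1/(4\kappa)$.*

The last two bounds are Proposition 3(1) of [10], where $h(1)$ is neglected, and Theorem 4.1 of [10]. Inequality (10) has the form of Freedman's martingale inequality [4], which we do not use.

**Proof.** Let $F$ be either tail event, assumed of positive probability. Take one batch at the first level and two at each later level, one for each kind of trial. Put
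$$
w_0=1,\qquad w_n=\mathbb E(Z_n\mid F)/\mu\ \ (n\ge1),\qquad d_b=(s_b-p_bt_b)/\mu,\qquad\Delta=\sum_b|d_b| .
$$
The $d_b$ of level $n$ add up to $w_n-w_{n-1}$. Hence $\Delta\ge\alpha$ and $w_n\le1+\Delta$ for all $n$, and so
$$
\sum_bt_bp_b(1-p_b)=\mu(1-P_0)+\mu\beta\sum_{n=1}^Mw_n\le\mu\beta(M+1)(1+\Delta).
$$
In (3) we have $x(1-x)\le p(1-p)+|q-p|$. Using this in Lemma 3.1, omitting batches with $t_b=0$, and applying Cauchy–Schwarz, we get
$$
\log\frac1{\mathbb P(F)}\ge\sum_b\frac{\mu^2d_b^2}{2\big(t_bp_b(1-p_b)+\mu|d_b|\big)}\ge\frac{\mu\Delta^2}{2\big(\beta(M+1)(1+\Delta)+\Delta\big)}=\frac{K\Delta^2}{2(1+\kappa\Delta)} .
$$
The last expression increases with $\Delta$. This proves (10), and the bound for $\alpha\le3/\kappa$ is immediate.

If $\alpha\le1/(4\kappa)$, then $\alpha\le1/4$, and (9) gives
$$
(\sqrt{1+\alpha}-1)^2+\tfrac12(1-\sqrt{1-\alpha})^2\le\Big(\frac14+\frac3{20}\Big)\alpha^2\le\frac{\alpha^2}{2(1+\kappa\alpha)} .
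$$
So the right side of (10) is at most $2\sqrt{h_+h_-}\le h_++h_-$. $\square$

## 5 Third model: one random environment per tree

### 5.1 The model

Keep $1/P_0=k+\delta$ as above. Each initial particle now independently draws i.i.d. numbers $R_1,\dots,R_M\in\{k,k+1\}$, which are used by all its descendants. Put $\xi_0=P_0$ and $\xi_j=R_jP_0$. The particle contributes $Y$, its number of descendants in $A$ divided by $\xi_0\cdots\xi_M$, and $W$ is the average of the $N$ contributions. By (2), given its environment, $Y$ has mean $1$ and variance
$$
V=(1-P_0)\sum_{j=0}^M(\xi_0\cdots\xi_j)^{-1}.
$$
Its unconditional variance is therefore $\sigma^2=\mathbb EV$.

### 5.2 A counterexample

Proposition 3(2) of [10] asserts that, for all sufficiently small $\alpha$,
$$
\mathbb P(|W-1|\ge\alpha)\le2\big(\mathbb Ee^{-\alpha^2/(8V)}\big)^N. \tag{11}
$$
The threshold on $\alpha$ must be independent of $N$ for this to have content, since the right side tends to $2$ as $\alpha\to0$. The derivation in [10, Section 5.2.3] moves an infimum over the Chernoff parameter inside the expectation over environments, which is not justified.

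**Proposition 3.** *Fix $P_0$, and let the law of $R_1$ satisfy $\mathbb E(1/\xi_1)=1+O(1/M)$ as $M\to\infty$. For every sufficiently large $M$, there is no $\alpha_3>0$ such that (11) holds for all $N$ and all $0<\alpha\le\alpha_3$.*

The hypothesis holds for the fixed law with $\mathbb P(R_1=k)=p_*:=k(1-\delta)/(k+\delta)$, for which $\mathbb E(1/\xi_1)=1$. This is one of the two limiting optimal laws found in [10]. Inequality (26) in Theorem 5.1 of [10] implies (11), so it fails as well.

**Proof.** Suppose that $\alpha_3$ exists. Take $\alpha=x/\sqrt N$ and let $N\to\infty$. With $\Phi$ the standard normal distribution function, the central limit theorem gives
$$
1-\Phi(x/\sigma)\le\exp\{-x^2\,\mathbb E(1/V)/8\}\quad\text{for all }x>0 .
$$
Letting $x\to\infty$ forces $\mathbb E(V)\,\mathbb E(1/V)\le4$.

By hypothesis, $\mathbb EV=\frac{1-P_0}{P_0}\sum_{j=0}^M\big(\mathbb E(1/\xi_1)\big)^j\to\infty$ and $\mathbb P(R_1=k)\to p_*$. At the parameter $p_*$, the strict Jensen inequality gives $\mathbb E\log\xi_1>0$. The same then holds at some $p'\in(p_*,1)$. By the law of large numbers, the infinite series $V_\infty=(1-P_0)\sum_{j\ge0}(\xi_0\cdots\xi_j)^{-1}$ converges almost surely at the parameter $p'$. For large $M$ we have $\mathbb P(R_1=k)\le p'$, so $V$ is stochastically smaller than $V_\infty$, and $\mathbb E(1/V)\ge\mathbb E(1/V_\infty)>0$. Thus $\mathbb E(V)\,\mathbb E(1/V)\to\infty$, and it exceeds $4$ for all large $M$. $\square$

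### 5.3 Confidence interval

Let $V_1,\dots,V_N$ be the values of $V$ for the $N$ trees. They are known once the environments have been drawn.

**Theorem 5.1.** *For any law of $R_1$ on $\{k,k+1\}$, inequality (7) holds with $\sigma^2=\mathbb EV$. Moreover, conditionally on the environments, for every $x>0$,*
$$
\mathbb P\Big(N(W-1)>\sqrt{2x\textstyle\sum_iV_i}+\frac x2\max_iV_i\Big)\le e^{-x}.
$$

**Proof.** The proof of (7) used only that the $Y_i$ are i.i.d. and nonnegative, with mean $1$ and variance $\sigma^2$.

For the second claim, fix the environments. Let $F$ be the event in question, assumed of positive probability, and put $D=-\log\mathbb P(F)$ and $a_i=(\sqrt{\mathbb E(Y_i\mid F)}-1)_+$. Take one batch per tree and per level. The derivation of (8) is valid for any conditioning event. Applied to each tree and combined with Lemma 3.1, it gives $D\ge2\sum_ia_i^2/V_i$. By Cauchy–Schwarz,
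$$
N\,\mathbb E(W-1\mid F)\le\sum_i(2a_i+a_i^2)\le\sqrt{2D\textstyle\sum_iV_i}+\frac D2\max_iV_i .
$$
Comparison with the definition of $F$ shows that $D\ge x$. $\square$

## 6 Numerical illustration

In the first model take $P_0=1/5$, $R=5$, $M=12$ and $N=10^6$. Then $\mathbb P(A)\approx8.2\times10^{-10}$ and $\sigma^2=52$, and part 1 of Proposition 1 applies to every $\alpha\le0.999$. For $\alpha=0.02$ it gives $h_++h_-\approx0.166$, while the sum of (6) and (7) is about $0.043$. The gain comes from the lower tail: as $\alpha\to0$, both exponents in Theorem 3.1 are equivalent to the Gaussian exponent $-N\alpha^2/(2\sigma^2)$.

## 7 Conclusion

For deterministic splitting numbers, the bounds of [10] reduce to two elementary lemmas, one application of Cauchy–Schwarz, and a classical inequality for nonnegative variables. The square root in the exponent comes from the one-trial inequality (4), and the variance is the sum of the weights in Cauchy–Schwarz. Lemma 3.1 also handles splitting numbers drawn at each success. In a random environment, the bound (11) does not hold in general, and Theorem 5.1 can be used instead.
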